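\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{times}
\usepackage[margin=1.0in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label={\upshape(\roman*)}}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\NN}{\mathcal{NN}}

\begin{document}

\title[An elementary proof of universal approximation over non-compact domains]{An elementary proof of the universal approximation theorem for non-polynomial activation functions over non-compact domains}
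\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
	This paper gives a short proof of the theorem of Neufeld and Schmocker that single-hidden-layer neural networks with a non-polynomial activation function are dense in polynomially weighted $C^k$-spaces, and hence in weighted $L^p$-spaces and Sobolev spaces over unbounded domains. The proof rests on one observation: a Gaussian average of neurons, evaluated at the input $u$, is a solution of the one-dimensional heat equation evaluated at time $\Vert u \Vert^2$. A suitable time derivative of this solution is a mollifier made of neurons, and the theorem follows by convolution. No duality, distribution theory, Fourier analysis, or earlier universal approximation theorem is used.
\end{abstract}

\maketitle

\section{Introduction}
\label{SecIntro}

A neural network with one hidden layer is a linear combination of neurons $u \mapsto \rho(a^\top u - b)$, where $\rho$ is a fixed activation function. Universal approximation theorems (UATs) state that such combinations are dense in a given function space. For continuous functions on a compact set, this was proved by Cybenko~\cite{cybenko89}, Funahashi~\cite{funahashi89}, and Hornik et al.~\cite{hornik89} when $\rho$ is sigmoidal, and by Leshno et al.~\cite{leshno93} when $\rho$ is merely non-polynomial (see also \cite{mhaskar92,chen95,pinkus99}). Derivatives were included in \cite{hsw90,hornik91}.

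On a non-compact domain, the networks also have to be controlled at infinity. Van Nuland~\cite{vannuland24} did this in the uniform norm for targets vanishing at infinity, and Cuchiero et al.~\cite{cuchiero23} in weighted spaces of continuous functions. Neufeld and Schmocker~\cite[Theorem~2.7]{neufeld24} then obtained a UAT with derivatives, valid for every polynomial weight and every non-polynomial activation function in the corresponding weighted space. Their proof uses the Hahn-Banach theorem, a Riesz representation theorem on weighted spaces, Korevaar's distributional version~\cite{korevaar65} of Wiener's Tauberian theorem, and a mollification of measures. It is the only proof of this theorem that we know of, and the recent infinite-dimensional UATs of Schmocker and Teichmann~\cite{schmocker26} take the theorem as an input.

In this paper, we prove the same theorem, under the same hypotheses, by calculus. If $a \in \R^m$ is a centered isotropic Gaussian vector, then $a^\top u$ is Gaussian with variance proportional to $\Vert u \Vert^2$. Averaging a neuron over $a$ therefore runs the heat equation, started at $\rho$, up to time $\Vert u \Vert^2$. Time derivatives of high order decay fast because $\rho$ grows at most polynomially, and they do not vanish identically because $\rho$ is not a polynomial. This yields an integral of neurons $K \in L^1(\R^m)$ with $\int K = 1$. Convolution with rescaled copies of $K$ then approximates a function and its derivatives at once.

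The general plan of building a convolution kernel from neurons and then discretizing the convolution is that of Xu et al.~\cite{xu93}, who average over the sphere; see also Park and Sandberg~\cite{park91} for radial basis functions. Rotational averages are used in \cite{vannuland24} to create decay at infinity, and the device of smoothing $\rho$ and selecting a point with non-zero derivative comes from \cite{leshno93,pinkus99}. What is new here, as far as we know, is the construction of the kernel from the heat equation, which works for every non-polynomial $\rho$ of polynomial growth. Remark~\ref{RemCompare} compares it with the proof in \cite{neufeld24} and with ridgelet analysis. The approximation rates in \cite[Section~3]{neufeld24} are a separate result and are not considered here.

\subsection{Outline}

Section~\ref{SecNN} states the UAT and the two auxiliary results from which it follows. All three are proved in Section~\ref{SecProofs}.

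\subsection{Notation}
\label{SubsecNotation}

Throughout, we fix $m,d \in \N$, $k \in \N_0$, and $\gamma \in (0,\infty)$, and write $\Vert \cdot \Vert$ for the Euclidean norm. For a multi-index $\alpha \in \N_0^m$, the symbols $\vert \alpha \vert$, $a^\alpha$, and $\partial_\alpha$ have their usual meaning. The space $C^k_b(\R^m;\R^d)$ consists of the $k$-times continuously differentiable $f: \R^m \rightarrow \R^d$ with finite norm $\max_{\vert\alpha\vert \leq k} \sup_u \Vert \partial_\alpha f(u) \Vert$, and $C^k_c(\R^m;\R^d)$ of those with compact support. Moreover, $C^k_{pol,\gamma}(\R^m;\R^d)$ is the Banach space of $k$-times continuously differentiable functions with
\begin{equation*}
	\Vert f \Vert_{k,\gamma} := \max_{\vert \alpha \vert \leq k} \sup_{u \in \R^m} \frac{\Vert \partial_\alpha f(u) \Vert}{(1+\Vert u \Vert)^\gamma} < \infty.
\end{equation*}
As in \cite{neufeld24}, the closure of $C^k_b(\R^m;\R^d)$ in this space is denoted by $\overline{C^k_b(\R^m;\R^d)}^\gamma$. The target space is omitted when it is $\R$.

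\section{Universal approximation of neural networks}
\label{SecNN}

\begin{definition}
	For $U \subseteq \R^m$ and a continuous function $\rho: \R \rightarrow \R$, the set $\NN^\rho_{U,d}$ of \emph{neural networks} is the linear span of the \emph{neurons}
	\begin{equation*}
		U \ni u \quad \mapsto \quad y \rho\big( a^\top u - b \big) \in \R^d
	\end{equation*}
	with readout $y \in \R^d$, weight vector $a \in \R^m$, and bias $b \in \R$.
\end{definition}

\subsection{Universal approximation}

We work with the function spaces of \cite[Assumption~2.3 and Remark~2.4]{neufeld24}.

\begin{assumption}
	\label{AssApprox}
	Let $U \subseteq \R^m$ be a set, which is open if $k \geq 1$. Let $X$ be a Banach space of functions $U \rightarrow \R^d$ for which $f \mapsto f\vert_U$ maps $(C^k_b(\R^m;\R^d),\Vert \cdot \Vert_{k,\gamma})$ continuously onto a dense subspace of $X$.
\end{assumption}

\begin{remark}
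	\label{RemApprox}
	Since $X$ is complete, this map has a unique continuous extension to $\overline{C^k_b(\R^m;\R^d)}^\gamma$. Following \cite[Remark~2.4]{neufeld24}, we identify $f\vert_U$ with the image of $f$ under the extension; this is how unbounded networks are regarded as elements of $X$. The identification is automatic if convergence in $X$ implies pointwise or almost everywhere convergence along a subsequence, as in weighted $C^k$-spaces, $L^p$-spaces, and weighted Sobolev spaces.
\end{remark}

The following is \cite[Theorem~2.7]{neufeld24}. We prove it in Section~\ref{SecProofUAT}.

\begin{theorem}
	\label{ThmUAT}
	If $X$ satisfies Assumption~\ref{AssApprox} and $\rho \in \overline{C^k_b(\R)}^\gamma$ is not a polynomial, then $\NN^\rho_{U,d}$ is a dense subspace of $X$.
\end{theorem}

\subsection{Integral representation of a mollifier}

The first auxiliary result is routine: integrals of neurons are limits of networks. Its proof is in Section~\ref{SecProofLemma}.

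\begin{lemma}
	\label{LemmaInt}
	Let $\rho \in \overline{C^k_b(\R)}^\gamma$. Then $\NN^\rho_{\R^m,d} \subseteq \overline{C^k_b(\R^m;\R^d)}^\gamma$. Moreover, if $l \in \N$ and $(y,a,b): \R^l \rightarrow \R^d \times \R^m \times \R$ is continuous with
	\begin{equation}
		\label{EqMoment}
		\int_{\R^l} \Vert y(\theta) \Vert \big( 1 + \Vert a(\theta) \Vert + \vert b(\theta) \vert \big)^{k+\gamma} d\theta < \infty,
	\end{equation}
	then $u \mapsto \int_{\R^l} y(\theta) \rho\big( a(\theta)^\top u - b(\theta) \big) d\theta$ belongs to the $\Vert \cdot \Vert_{k,\gamma}$-closure of $\NN^\rho_{\R^m,d}$.
\end{lemma}

The second one provides the mollifier and is proved in Section~\ref{SecProofKernel}.

\begin{proposition}
	\label{PropKernel}
	Let $\rho \in C^0_{pol,\gamma}(\R)$ be non-polynomial. Then there is a function $q: \R^m \times \R \rightarrow \R$, equal to a polynomial times a Gaussian density, such that
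	\begin{equation}
		\label{EqKernel}
		K(u) := \int_{\R^m} \int_\R q(a,b) \rho\big( a^\top u - b \big) \, db \, da
	\end{equation}
	is integrable on $\R^m$ and $\int_{\R^m} K(u) \, du = 1$.
\end{proposition}

\begin{example}
	For $\rho = \cos$, the construction gives the Gaussian $K(u) = \pi^{-m/2} e^{-\Vert u \Vert^2}$. For $\rho(s) = \max(s,0)$ and $\gamma \in (1,2)$, one can take $n = 1$ and $b_0 = 0$ in Section~\ref{SecProofKernel}, and $K(u)$ is a multiple of $(\tau + \Vert u \Vert^2)^{-m-1/2}$ with $\tau > 0$.
\end{example}

\begin{remark}
	\label{RemCompare}
	The argument compares with the existing ones as follows.
	\begin{enumerate}
		\item In \cite{neufeld24}, a functional annihilating the networks is represented by measures (Proposition~4.2 there), which are mollified to remove the derivatives (Lemma~4.4) and then handled by the Tauberian argument (Proposition~4.3). None of these steps is needed here, nor is the characterization of the weighted space (Lemma~4.1). The proof below is the same for all $k$, $m$, and $d$.
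		\item Formulas of the type \eqref{EqKernel} are also supplied by ridgelet analysis \cite{murata96,candes99,sonoda17}. In \cite{sonoda26}, they give a UAT on compact sets for all continuous non-polynomial activation functions of polynomial growth. Such a formula could be used in place of Proposition~\ref{PropKernel}, but it rests on Fourier inversion, the distributional Fourier transform of $\rho$, and the classification of distributions supported at a point. The proof of Proposition~\ref{PropKernel} needs only the Gaussian density, polar coordinates in the plane, and Fubini's theorem.
		\item The classical proof on compact sets \cite{leshno93,pinkus99} generates all polynomials and applies the Weierstrass theorem. It does not carry over, since polynomials of degree larger than $\gamma$ have infinite norm.
	\end{enumerate}
\end{remark}

\section{Proofs}
\label{SecProofs}

\subsection{Proof of Lemma~\ref{LemmaInt}}
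\label{SecProofLemma}

The hypothesis $\gamma > 0$ enters through the following fact. For $f, f_1, f_2, \ldots$ in a bounded subset of $C^k_b(\R^m;\R^d)$,
\begin{equation}
	\label{EqLocal}
	\partial_\alpha f_n \rightarrow \partial_\alpha f \text{ locally uniformly for all } \vert \alpha \vert \leq k \quad \Longrightarrow \quad \Vert f_n - f \Vert_{k,\gamma} \rightarrow 0.
\end{equation}
Indeed, if $M$ bounds their $C^k_b$-norms, then considering $\Vert u \Vert \leq r$ and $\Vert u \Vert > r$ separately gives $\limsup_n \Vert f_n - f \Vert_{k,\gamma} \leq 2M (1+r)^{-\gamma}$ for every $r > 0$.

\begin{proof}[Proof of Lemma~\ref{LemmaInt}]
	For $\sigma \in C^k_{pol,\gamma}(\R)$, let $\Phi_\sigma(y,a,b)$ be the function $u \mapsto y \sigma(a^\top u - b)$. Its derivatives are $y a^\alpha \sigma^{(\vert\alpha\vert)}(a^\top u - b)$, and $1 + \vert a^\top u - b \vert \leq (1+\Vert a \Vert + \vert b \vert)(1+\Vert u \Vert)$. Hence
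	\begin{equation}
		\label{EqNeuron}
		\Vert \Phi_\sigma(y,a,b) \Vert_{k,\gamma} \leq \Vert y \Vert (1+\Vert a \Vert + \vert b \vert)^{k+\gamma} \Vert \sigma \Vert_{k,\gamma}.
	\end{equation}
	If $\sigma \in C^k_b(\R)$, then $\Phi_\sigma$ is a continuous map into $\overline{C^k_b(\R^m;\R^d)}^\gamma$ by \eqref{EqLocal}. So is $\Phi_\rho$, because \eqref{EqNeuron}, applied to $\rho - \sigma$, shows that it is a locally uniform limit of such maps. In particular, the first claim holds.

	The Riemann sums of the continuous map $\theta \mapsto \Phi_\rho(y(\theta),a(\theta),b(\theta))$ over $[-r,r]^l$ are networks, and they converge in $\Vert \cdot \Vert_{k,\gamma}$ to its integral over this cube. By \eqref{EqMoment} and \eqref{EqNeuron}, these integrals converge in $\Vert \cdot \Vert_{k,\gamma}$ as $r \rightarrow \infty$. Since point evaluations are continuous, the limit is the function in the statement.
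\end{proof}

\subsection{Proof of Proposition~\ref{PropKernel}}
\label{SecProofKernel}

For $t > 0$, let $g_t(s) := (4\pi t)^{-1/2} e^{-s^2/(4t)}$ be the centered Gaussian density with variance $2t$. It satisfies $\partial_t g_t = g_t''$ and $g_t(s) = t^{-1/2} g_1(s/\sqrt{t})$, and each of its derivatives is a polynomial in $s$ times $g_t$. This decay, which is locally uniform in $t$, justifies the differentiations under the integral sign below.

\begin{proof}[Proof of Proposition~\ref{PropKernel}]
	\emph{Step 1: A time derivative that decays and is not zero.} For $j \in \N_0$, $t > 0$, and $b \in \R$, set
	\begin{equation}
		\label{EqHeat}
		h_j(t,b) := \int_\R \rho(s) g_t^{(2j)}(b-s) \, ds = t^{-j} \int_\R \rho\big( b - \sqrt{t} s \big) g_1^{(2j)}(s) \, ds.
	\end{equation}
	The first expression gives $\partial_t h_j = \partial_b^2 h_j = h_{j+1}$. For fixed $b$, the second one and the growth bound on $\rho$ give $h_0(t,b) \rightarrow \rho(b)$ as $t \rightarrow 0$, and
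	\begin{equation}
		\label{EqDecay}
		h_j(t,b) = \mathcal{O}\big( t^{\gamma/2-j} \big) \quad \text{as } t \rightarrow \infty.
	\end{equation}
	Fix an integer $n > \gamma/2$. If $h_n = \partial_b^{2n} h_0$ vanished identically, each $h_0(t,\cdot)$ would be a polynomial of degree less than $2n$. By Lagrange interpolation at $2n$ fixed points, so would be the pointwise limit $\rho$. Hence $h_n(t_0,b_0) \neq 0$ for some $t_0 > 0$ and $b_0 \in \R$. We write $H_j(t) := h_j(t,b_0)$.

	\emph{Step 2: A radial function with non-zero integral.}\footnote{This step is the classical computation behind the inversion of Abel's integral equation.} For $j \geq n$ and $t > 0$, polar coordinates and \eqref{EqDecay} give
	\begin{equation}
		\label{EqPolar}
		\int_{\R^2} H_{j+1}\big( t + \Vert z \Vert^2 \big) dz = \pi \int_t^\infty H_j'(r) \, dr = -\pi H_j(t).
	\end{equation}
	Put $J := n+m$. The continuous function $w \mapsto H_J(t_0 + \Vert w \Vert^2)$ is $\mathcal{O}(\Vert w \Vert^{\gamma-2n-2m})$ at infinity, and thus integrable on $\R^{2m}$. Integrating out two coordinates at a time with \eqref{EqPolar}, we get
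	\begin{equation*}
		\int_{\R^m} \int_{\R^m} H_J\big( t_0 + \Vert v \Vert^2 + \Vert u \Vert^2 \big) du \, dv = (-\pi)^m H_n(t_0) \neq 0.
	\end{equation*}
	By Fubini's theorem, the inner integral is absolutely convergent and non-zero for some $v$. With $\tau := t_0 + \Vert v \Vert^2$, this reads
	\begin{equation*}
		c := \int_{\R^m} H_J\big( \tau + \Vert u \Vert^2 \big) du \neq 0.
	\end{equation*}

	\emph{Step 3: This function is an integral of neurons.} Let $G(a) := \prod_{i=1}^m g_1(a_i)$. If $A$ and $B$ are independent with densities $G$ and $g_\tau$, then $B - A^\top u$ is centered Gaussian with variance $2\tau + 2\Vert u \Vert^2$. Differentiating its density $2J$ times yields
	\begin{equation*}
		\int_{\R^m} G(a) g_\tau^{(2J)}\big( x + a^\top u \big) da = g^{(2J)}_{\tau + \Vert u \Vert^2}(x), \qquad x \in \R.
	\end{equation*}
	Now take $q(a,b) := c^{-1} G(a) g_\tau^{(2J)}(b_0+b)$. The integral \eqref{EqKernel} converges absolutely, and the substitution $b = a^\top u - s$ turns it into
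	\begin{equation*}
		K(u) = \frac{1}{c} \int_\R \rho(s) \int_{\R^m} G(a) g_\tau^{(2J)}\big( b_0 - s + a^\top u \big) da \, ds = \frac{1}{c} H_J\big( \tau + \Vert u \Vert^2 \big).
	\end{equation*}
	By Step~2, $K$ is integrable with integral one.
\end{proof}

\subsection{Proof of Theorem~\ref{ThmUAT}}
\label{SecProofUAT}

It remains to convolve with $K$.

\begin{proof}[Proof of Theorem~\ref{ThmUAT}]
	Let $V$ be the closure of $\NN^\rho_{\R^m,d}$ in $\overline{C^k_b(\R^m;\R^d)}^\gamma$, and take $q$ and $K$ from Proposition~\ref{PropKernel}. For $f \in C^k_c(\R^m;\R^d)$ and $\varepsilon > 0$, define
	\begin{equation*}
		f_\varepsilon(u) := \int_{\R^m} K(z) f(u - \varepsilon z) \, dz = \int_{\R^{2m+1}} \frac{q(a,b) f(x)}{\varepsilon^m} \, \rho\left( \frac{a^\top (u-x)}{\varepsilon} - b \right) d(x,a,b).
	\end{equation*}
	The last expression is an integral of neurons with weight vector $a/\varepsilon$ and bias $b + a^\top x/\varepsilon$. It satisfies \eqref{EqMoment}, since $f$ has compact support and $q$ has Gaussian decay. Thus $f_\varepsilon \in V$ by Lemma~\ref{LemmaInt}. As each $\partial_\alpha f$ is bounded and uniformly continuous, and $\int K = 1$, dominated convergence gives
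	\begin{equation*}
		\Vert f_\varepsilon - f \Vert_{k,\gamma} \leq \max_{\vert\alpha\vert \leq k} \int_{\R^m} \vert K(z) \vert \sup_{u \in \R^m} \Vert \partial_\alpha f(u - \varepsilon z) - \partial_\alpha f(u) \Vert \, dz \longrightarrow 0 \quad \text{as } \varepsilon \rightarrow 0.
	\end{equation*}
	Hence $C^k_c(\R^m;\R^d) \subseteq V$.

	Next, let $f \in C^k_b(\R^m;\R^d)$, and let $\chi \in C^k_c(\R^m)$ equal one near the origin. The functions $\chi(\cdot/n) f \in V$, $n \in \N$, are bounded in $C^k_b(\R^m;\R^d)$ by the product rule, and on any given ball they eventually coincide with $f$. So $f \in V$ by \eqref{EqLocal}, and therefore $V = \overline{C^k_b(\R^m;\R^d)}^\gamma$.

	Finally, restriction to $U$ maps this space continuously onto a dense subspace of $X$ (Remark~\ref{RemApprox}). The image $\NN^\rho_{U,d}$ of its dense subspace $\NN^\rho_{\R^m,d}$ is therefore dense in $X$.
\end{proof}

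\end{document}
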